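# Inference for Exponential Families in High Dimensions: Almost Unbiasedness and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential family with $p$ parameters can be learned in prediction loss from about $p$ samples. Yet the maximum likelihood estimate of one coefficient can need $p^2$ samples before its bias falls below its standard error. We show that this gap can be removed. For every exponential family or generalized linear model with analytic standardized moment $\alpha$, and with an unknown covariate distribution, we construct an estimator that attains the Cramér–Rao bound whenever $\alpha^2p/n\to0$. This condition cannot be weakened in general. When $\alpha^2p/n$ is a small constant, the minimax variance exceeds the Cramér–Rao bound by a factor $1+\Theta(\alpha^2p/n)$. In particular, logistic regression with $p$ a small multiple of $n$ admits asymptotically exact confidence intervals of length $n^{-1/2}$ under arbitrary sub-exponential designs.

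## 1 Introduction

Exponential families are fitted both to predict and to make statements about individual parameters. In high dimensions these two uses appear to need very different amounts of data.

For prediction, Kakade, Shamir, Sridharan and Tewari [1] asked how quickly $p$ may grow with $n$ in a general family. They identified a governing quantity, the analytic standardized moment $\alpha$, and showed that the loss becomes essentially quadratic once the regret is below a multiple of $1/\alpha^2$. With regret of order $p/n$, this "burn in" ends at $n\approx\alpha^2p$.

For inference, the classical requirement is $p^2/n\to0$, up to logarithms [2, 3]. The reason is that the MLE can have bias $p/n$ in a fixed direction. We ask whether any estimator is efficient as soon as the burn in is over.

**Our Contributions and Related Work.** Our first result is that such an estimator exists, and that $\alpha^2p/n\to0$ is the exact condition for efficiency over this class of models.

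For generalized linear models with a general unknown design, the best result we know is that of Lin et al. [4], whose jackknife reaches $p\ll n^{2/3}$. Without covariates, the parameter is a known function of a mean. For such problems Koltchinskii and Li [5] reach $p\le n^a$ for every $a<1$, given enough smoothness. Chang and Kuchibhotla [6] reach $p\log^2n=o(n)$ for precision matrices and least squares. These bounds involve the norm of an empirical error. With an unknown design, the object we must estimate is a function, and its empirical error can be exponentially large in $\sqrt p$.

Our second result concerns $p$ proportional to $n$. We determine the order of the unavoidable loss in efficiency, and we construct intervals with asymptotically exact coverage. The existing theory for logistic regression in this regime uses Gaussian covariates [7, 8], or linear images of independent coordinates [9]. We need only a tail condition. We also obtain root-$n$ estimation of a mean with outcomes missing at random, a problem studied under such special designs in [9, 10].

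Finally, we treat misspecified models at the cost of a factor $\log^2n$, and note a consequence for sparse models.

The construction builds on several known ideas:

- Estimating Taylor terms around a pilot by U-statistics is the method of higher order influence functions [11]; see also [5, 6, 12].
- Our estimating equation is of the kind used for conditional odds ratios [13] and in interaction screening [14].
- Complex Gaussian noise appears in Nemirovski's estimators for Gaussian models [15]. We use it only in the analysis, through Bargmann's isometry [16]. This replaces the empirical process by a Gaussian one, and controls all orders of the expansion with no logarithmic loss.

The constants are not optimized, and the ratio $p/n$ covered by our proofs is small.

## 2 The Setting

We observe independent pairs $(X_i,Y_i)\sim D$, $i\le n$, and use the model
$$P(y\mid\theta;x)=h_{y,x}\exp\{\langle\theta,t_{y,x}\rangle-\log Z_x(\theta)\},\qquad\theta\in\mathbb R^p .$$
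The law of $X$ is unknown. Constant $X$ gives an ordinary exponential family.

Write $t=t_{Y,X}$ and $\mu_\theta(x)=\nabla\log Z_x(\theta)$. Under $\mathbb E_\theta$, the covariate has its true law and $Y$ is drawn from $P(\cdot\mid\theta;X)$. Except in Section 4.3, the data follow the model with parameter $\theta^\star$. The score and Fisher information are
$$W=t-\mu_{\theta^\star}(X),\qquad F=\mathbb E_{\theta^\star}[WW^\top]\succ0 .$$
We put $\|v\|_F^2=v^*Fv$.

The target is $\langle u,\theta^\star\rangle$. We normalize $u^\top F^{-1}u=1$, so that the Cramér–Rao variance is $1/n$.

On $\mathbb C^p$, the pairing $\langle\cdot,\cdot\rangle$ is bilinear and $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote small and large universal constants. In limits, the model and $u$ may depend on $n$. Proofs are deferred to the appendix.

## 3 (Almost) Unbiased Estimation in Exponential Families

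### 3.1 Analytic Standardized Moments

We use the condition of [1], in the form given there for generalized linear models. It concerns only the point $\theta^\star$.

**Definition 3.1.** The model has *analytic standardized moment* $\alpha\ge1$ if, for all $v\in\mathbb R^p$ and $k\ge3$,
$$|\mathbb E_{\theta^\star}\langle v,W\rangle^k|\le\tfrac12k!\,\alpha^{k-2}\|v\|_F^k .$$

We assume this throughout, for a known $\alpha$, and set
$$\gamma=\alpha^2p/n .$$

We will expand an estimating equation to order about $\log n$. The likelihood equation is unsuitable, because $\mu_\theta(x)$ can have complex poles. The following identity supplies an equation without poles.

**Lemma 3.2 (Tilting).** Let $\|\theta_0-\theta^\star\|_F\le1/(2\alpha)$ and $V=t-\mu_{\theta_0}(X)$. Then $\Delta^\star=\theta^\star-\theta_0$ satisfies
$$\mathbb E\big[Ve^{-\langle\Delta^\star,V\rangle}\mid X\big]=0 .$$

### 3.2 Examples

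**Logistic regression.** Suppose that $\mathbb E\langle\theta^\star,X\rangle^2\le R^2$, and that $\mathbb Ee^{|\langle v,X\rangle|/L}\le2$ whenever $\mathbb E\langle v,X\rangle^2=1$. For such $v$ we have $\mathbb E|\langle v,W\rangle|^k\le2k!L^k$.

By Cauchy–Schwarz, the event $|\langle\theta^\star,X\rangle|\le T$ carries at least half of $\mathbb E\langle v,X\rangle^2$, for a suitable $T=T(L,R)$. Hence $v^\top Fv\ge c(L,R)$, and $\alpha$ depends only on $L$ and $R$. The covariates may be dependent, skewed or discrete, and may include an intercept.

**Least squares with rare covariates.** Let $X$ be standard Gaussian with probability $\pi$ and zero otherwise, and let $Y\sim N(\langle\theta^\star,X\rangle,1)$. Then $F=\pi I$. The odd standardized moments vanish, and the even ones equal $\pi^{1-k/2}((k-1)!!)^2$. Thus $\alpha=\pi^{-1/2}$ is valid for every $\theta^\star$.

**Gaussian graphs.** Here $\langle v,W\rangle$ is a centered Gaussian quadratic form. By hypercontractivity, $\alpha$ is a universal constant.

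### 3.3 Almost Unbiased Fixed Points

Let $\phi$ be a random holomorphic map from $\{z\in\mathbb C^p:|z|<2r\}$ to $\mathbb C^p$. Assume that it is real at real points and that $\mathbb E|\phi(z)|^2$ is locally bounded. Put $\Phi=\mathbb E\phi$ and $\xi=\phi-\Phi$. We estimate the fixed point of $\Phi$ from $N$ independent copies of $\phi$.

Divide the copies into $K$ equal blocks, with averages $\bar\phi_1,\dots,\bar\phi_K$. Take commuting symbols $\omega_1,\dots,\omega_K$ with $\omega_b^2=0$. Starting at $\Delta=0$, perform $K$ times the update
$$\Delta\leftarrow\sum_{b=1}^K\omega_b\,\bar\phi_b(\Delta).$$
Each $\bar\phi_b$ is evaluated by its Taylor series at $0$, which terminates in this algebra. Write the result as $\sum_S\Delta_S\prod_{b\in S}\omega_b$. With $(K)_k=K!/(K-k)!$, define
$$\hat\Delta=\sum_{\emptyset\ne S\subseteq[K]}\frac{\Delta_S}{(K)_{|S|}} .\tag{1}$$
The relation $\omega_b^2=0$ prevents a block from being multiplied by itself. Such products are the source of plug-in bias.

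**Theorem 3.3 (Almost Unbiasedness).** Suppose that

1. $|\Phi(z)|\le r/8$ for $|z|\le r$;
2. $\mathbb E|\langle v,\xi(z)\rangle|^2\le\sigma^2$ for $|z|<2r$ and complex unit vectors $v$;
3. $\eta:=\sigma^2(p+K)/(r^2N)\le c$.

Then $\Phi$ has a unique fixed point $\Delta^\star$ in $\{|z|\le r\}$. Put $J=I-D\Phi(\Delta^\star)$. For every real unit vector $u$,
$$\langle u,\hat\Delta-\Delta^\star\rangle=\frac1N\sum_{i=1}^N\langle u,J^{-1}\xi_i(\Delta^\star)\rangle+A+B,$$
where $A$ has conditional mean zero given any one observation, and
$$\mathbb EA^2\le C\eta\sigma^2/N,\qquad\|B\|_{L_2}\le r2^{-K}.$$

No uniform control of the empirical map is assumed. When $\eta$ does not vanish, $A$ can be of the same order as the linear term. The sum is nevertheless asymptotically Gaussian.

**Theorem 3.4 (Normality).** Consider a sequence of problems as in Theorem 3.3, with $r,\sigma$ fixed, $N\to\infty$ and $4^K/N\to\infty$. Suppose that $\mathbb E|\langle v,\xi(z)\rangle|^4$ is uniformly bounded over the range in condition 2. Suppose also that $N\operatorname{Var}\langle u,\hat\Delta\rangle$ stays away from zero. Then
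$$\frac{\langle u,\hat\Delta-\Delta^\star\rangle}{(\operatorname{Var}\langle u,\hat\Delta\rangle)^{1/2}}\Rightarrow N(0,1).$$

## 4 Efficiency

Set $K=\lceil\log_2(n/\alpha^2)\rceil$. Our estimator has an accuracy parameter $\epsilon$. It uses disjoint samples of sizes $n_0$, $n_0$ and $N$, where $K$ divides $N$.

1. **Pilot.** Let $\theta_0$ be the MLE on the first sample.
2. **Preconditioner.** Divide the second sample into groups of size $\lceil C\alpha^2/\epsilon^2\rceil$. Let $q(v)$ be the median of the group averages of $v^\top\nabla^2\log Z_{X_i}(\theta_0)v$. Choose a symmetric $\hat F$ minimizing $\sup_{v\ne0}|v^\top\hat Fv/q(v)-1|$.
3. **Correction.** On the third sample, compute (1) for
$$\phi_i(z)=z+\hat F^{-1}V_ie^{-\langle z,V_i\rangle},\qquad V_i=t_i-\mu_{\theta_0}(X_i).\tag{2}$$
Output $\tilde\theta=\theta_0+\hat\Delta$.

If a step is undefined, output $0$.

A product in the algebra costs $O(3^K)$ operations and $2^K\le2n$, so Step 3 takes polynomial time. We do not claim this for Step 2 in general, but any estimate of $F$ with relative spectral error $O(\epsilon)$ can replace it. The average Hessian suffices when there are no covariates, and also for logistic regression with a sub-Gaussian design.

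### 4.1 Risk

**Theorem 4.1 (Expansion).** Suppose that $\epsilon\le c$, $n_0\ge C\alpha^2p/\epsilon^2$ and $\alpha^2(p+K)\le cN$. With probability at least $1-C\alpha^2/(\epsilon^2n_0)$ over Steps 1 and 2, the following holds conditionally on those steps. For every normalized $u$,
$$\langle u,\tilde\theta-\theta^\star\rangle=\frac1N\sum_{i=1}^Nu^\top F^{-1}W_i+A+B,$$
where the sum is over the third sample. The term $A$ is centered and uncorrelated with each $W_i$, and
$$\mathbb EA^2\le\frac CN\Big(\epsilon^2+\frac{\alpha^2(p+K)}N\Big),\qquad\|B\|_{L_2}\le\frac\alpha n .$$

In particular, the conditional bias is at most $\alpha/n$, with no factor of $p$.

**Corollary 4.2 (Efficiency).** Suppose that $\alpha^2p/n\to0$. Take $\epsilon=\gamma^{1/5}$, $n_0=\lceil\epsilon^2n\rceil$, and $N$ as large as possible. Then
$$\sqrt n\,\langle u,\tilde\theta-\theta^\star\rangle=\frac1{\sqrt n}\sum_{i=1}^nu^\top F^{-1}W_i+o_P(1)\Rightarrow N(0,1).$$
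Also $u^\top\hat F^{-1}u\to1$ in probability, so Wald intervals centered at $\langle u,\tilde\theta\rangle$ are asymptotically exact.

The next result shows that the condition is sharp. Let $\mathcal R_n(z)$ be the minimax risk for the loss $\min\{n\langle u,\hat\theta-\theta^\star\rangle^2,z\}$. The worst case is taken over all normalized $u$, and all models and parameters with the given $\alpha$ and $p$.

**Theorem 4.3 (Price of Dimension).** Suppose that $n/\alpha^2\to\infty$ and $\alpha^2p/n\to\gamma_0>0$. Then
$$\lim_{z\to\infty}\liminf_n\mathcal R_n(z)\ge\frac1{(1-\gamma_0)_+}.$$
If $\gamma_0\le c$, then $\limsup_n\mathcal R_n(z)\le1+C\gamma_0$ for every $z$.

### 4.2 Inference in the Proportional Regime

We avoid estimating the variance of $A$ by using a $t$-statistic over groups, as in [17]. Fix $m\ge2$. Take $\epsilon$ to be a small universal constant and $n_0=\lfloor n/4\rfloor$. Divide the remaining data into $m$ equal parts, discarding a remainder of size less than $mK$. Run Step 3 on each part with the same $\theta_0$ and $\hat F$.

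Let $\bar T$ and $\hat s^2$ be the sample mean and variance of the $m$ estimates of $\langle u,\theta^\star\rangle$.

**Theorem 4.4 (Confidence Intervals).** Fix $\alpha$, $m$ and $\delta\in(0,1)$, and suppose that $p\le cn/(m\alpha^2)$. As $n\to\infty$, the interval
$$\bar T\pm t_{m-1,1-\delta/2}\,\hat s/\sqrt m$$
covers $\langle u,\theta^\star\rangle$ with probability tending to $1-\delta$. Its length is $O_P(n^{-1/2})$.

The method also estimates averages that depend on $\theta^\star$.

**Corollary 4.5 (Averages).** Let $g(\theta)$ be a function of one observation, real for real $\theta$. Suppose that it is holomorphic on the complex ball $\|\theta-\theta^\star\|_F<1/\alpha$, with $\mathbb E|g(\theta)|^2\le M^2$ there. Under the conditions and on the event of Theorem 4.1, $\mathbb Eg(\theta^\star)$ can be estimated with conditional mean squared error $C\alpha^2M^2/N$.

For example, suppose that a bounded outcome $O$ is observed only when $Y=1$. Assume $P(Y=1\mid X,O)$ is logistic in $X$, with a sub-Gaussian design and bounded $\mathbb E\langle\theta^\star,X\rangle^2$. The function $g(\theta)=YO(1+e^{-\langle\theta,X\rangle})$ has $\mathbb Eg(\theta^\star)=\mathbb EO$. So $\mathbb EO$ is estimable at rate $n^{-1/2}$ with $p$ a small multiple of $n$, and no model for the outcome is needed.

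### 4.3 The Agnostic Case

Now let $D$ be arbitrary. Let $\theta^\star$ be an interior minimizer of the prediction loss, so that $\mathbb E_DW=0$. As in [1], $F$ and $\alpha$ are computed under the model at $\theta^\star$. Lemma 3.2 no longer applies, so we replace (2) by
$$\phi_i(z)=z+\hat F^{-1}\big(t_i-\mu_{\theta_0+z}(X_i)\big).\tag{3}$$

**Theorem 4.6 (Agnostic Inference).** Suppose that $\mathbb E_D[WW^\top]\preceq C'F$ for a fixed $C'$, and that $\alpha^2p\log^2n/n\to0$. Use (3), and choose all tuning parameters as in Corollary 4.2 with $\alpha$ replaced by $\alpha\lceil\log_2n\rceil$. Then
$$\sqrt n\,\langle u,\tilde\theta-\theta^\star\rangle=\frac1{\sqrt n}\sum_{i=1}^nu^\top F^{-1}W_i+o_P(1).$$

This is the expansion that the MLE has in fixed dimension. We do not know whether the logarithms are necessary.

### 4.4 Sparsity

Suppose that $p\gg n$ and $\theta^\star$ has support $S$ of size $s$. Suppose that a selection rule, run on separate data, returns $\hat S\supseteq S$ with $|\hat S|\le2s$, with probability tending to one. Conditioning on $\hat S$ shows that Theorem 4.4 holds for the selected model, with $2s$ in place of $p$.

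If moreover $\hat S=S$, then Corollary 4.2 gives the oracle variance whenever $\alpha^2s/n\to0$. The corresponding result for penalized likelihood in [18] assumes $s^3/n\to0$. Some assumption such as successful screening is needed, by the lower bounds of [19].

## 5 Appendix

### 5.1 Proofs for Section 3

**Proof (of Lemma 3.2).** Definition 3.1 makes $Z_X$ almost surely finite on the ball $\|\theta-\theta^\star\|_F<1/\alpha$. As a function of $y$, the product $P(y\mid\theta^\star;X)e^{-\langle\Delta^\star,V\rangle}$ is proportional to $P(y\mid\theta_0;X)$. Under the latter law, $V$ has mean zero. ∎

Let $\mathcal H$ be the space of continuous maps $\{|z|\le r\}\to\mathbb C^p$ that are holomorphic in the interior, with the supremum norm $\|\cdot\|$. The mean value inequality gives $\mathbb E\|\xi\|^2<\infty$, so expectations commute with bounded multilinear maps on $\mathcal H$. We use only the finiteness of this quantity.

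We identify a homogeneous polynomial $P$ of degree $j$ with its symmetric multilinear form. By polarization, $|P(g)|\le a\|g\|^j$ implies
$$|P(g_1,\dots,g_j)|\le ae^j\prod_i\|g_i\|.\tag{4}$$
For a symmetric kernel $h$ in $j$ variables, $h\otimes_kh$ denotes the product of $h$ and $\bar h$ with $k$ variables identified and integrated out.

**Lemma 5.1 (Gaussian Comparison).** Assume condition 2 of Theorem 3.3. Let $P:\mathcal H\to\mathbb C$ be a homogeneous polynomial of degree $j$ with $|P(g)|\le a\|g\|^j$. Let $h=P(\xi_1,\dots,\xi_j)$, for independent copies $\xi_i$. Then
$$j!\,\|h\|_{L_2}^2\le a^2(C\sigma^2)^j(p+j)^{j-1},\tag{5}$$
$$\|h\otimes_kh\|_{L_2}^2\le C_ja^4\sigma^{4j}p^{2j-3}\qquad(1\le k<j).\tag{6}$$

**Proof.** Choose a real orthonormal basis $(\chi_l)$ of the square integrable functions of $\xi$, and put $e_l=\mathbb E[\chi_l\xi]$. In the product basis, $h$ has coefficients
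$$T_{l_1\dots l_j}=P(e_{l_1},\dots,e_{l_j}).$$
By passing to a limit in $L_2$, it suffices to treat finitely many indices $l$.

Bessel's inequality gives $\sum_l|\langle v,e_l(z)\rangle|^2\le\sigma^2$ for $|v|\le1$ and $|z|<2r$. Hence
$$\Big\|\sum_lw_le_l\Big\|\le\sigma|w|\qquad\text{for complex }w.\tag{7}$$

Let $\zeta_l$ be independent standard complex Gaussians, and put $G=\sum_l\zeta_le_l$. Consider the process $\langle v,G(z)\rangle$ on $\{|v|\le1,|z|\le r\}$. Its variance is at most $\sigma^2$. By Cauchy's estimate, its $L_2$ increments are at most $\sigma(|v-v'|+|z-z'|/r)$. The index set has real dimension $4p$, so Dudley's bound and Gaussian concentration give
$$(\mathbb E\|G\|^q)^{1/q}\le C\sigma\sqrt{p+q}\qquad(q\ge1).\tag{8}$$

Put $f(\zeta)=P(G)$. Orthogonality of complex Gaussian monomials gives
$$\mathbb E|f|^2=j!\sum|T_{l_1\dots l_j}|^2,\qquad\mathbb E|\nabla f|^2=j\,\mathbb E|f|^2 .$$
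By (4) and (7), $|\nabla f|\le jae^j\sigma\|G\|^{j-1}$. Together with (8), this proves (5).

For (6) we follow the idea of second order Poincaré inequalities [20]. Take independent copies $G_2,\dots,G_j$ of $G$, and set
$$Y=\sum_l|P(e_l,G_2,\dots,G_j)|^2 .$$
By (4) and (7), $\sqrt Y\le ae^j\sigma\prod_{i\ge2}\|G_i\|$. As a function of the coordinates of $G_b$, the quantity $\sqrt Y$ is Lipschitz with constant $ae^j\sigma^2\prod_{i\ge2,\,i\ne b}\|G_i\|$. The Gaussian Poincaré inequality and (8) therefore give
$$\operatorname{Var}Y\le C_ja^4\sigma^{4j}p^{2j-3}.$$

The functions $\prod_{i>k}(\zeta_{i,l_i}\bar\zeta_{i,l_i'}-\mathbf 1_{l_i=l_i'})$ are centered and orthonormal. The coefficients of $Y$ along them are exactly the entries of $T\otimes_kT$. Bessel's inequality proves (6). ∎

**Proof (of Theorem 3.3).**

*The fixed point map.* If $\|g\|<r/2$, Cauchy's estimate shows that $g$ is a contraction of $\{|z|\le r/2\}$. It thus has a unique fixed point $\Psi(g)$ in $\{|z|\le r\}$, and $|\Psi(g)|\le\|g\|$. The map $\Psi$ is holomorphic, being a locally uniform limit of iterates. Its homogeneous terms at $0$ satisfy
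$$|\Psi_k(g)|\le\tfrac r2(2\|g\|/r)^k .$$

Put $Q=\sum_{k=1}^K\Psi_k$. For $\|g\|\le r/4$ we have $|Q(g)|\le r/2$ and $|\Psi(g)-Q(g)|\le r2^{-K-1}$. Expand both maps around $\Phi$:
$$Q(\Phi+g)=\sum_jQ_j(g),\qquad\Psi(\Phi+g)=\sum_jR_j(g).$$
Since $\|\Phi\|\le r/8$, Cauchy's estimate gives
$$|Q_j(g)|\le\tfrac r2(8\|g\|/r)^j,\qquad|Q_j(g)-R_j(g)|\le2^{-K}\tfrac r2(8\|g\|/r)^j.\tag{9}$$
Here $R_0=\Delta^\star$. Implicit differentiation gives $R_1(g)=J^{-1}g(\Delta^\star)$, and $\|J^{-1}\|\le2$ because $\|D\Phi(\Delta^\star)\|\le1/4$.

*The estimator.* Each update determines one further degree in the symbols. Therefore
$$\Delta_S=\partial_S\Psi\Big(\sum_bs_b\bar\phi_b\Big)\Big|_{s=0}=|S|!\,\Psi_{|S|}\big((\bar\phi_b)_{b\in S}\big).$$
So (1) is the sum, over $k\le K$, of the averages of $\Psi_k$ over $k$ distinct blocks. Substituting $\bar\phi_b=\Phi+\bar\xi_b$ and collecting terms gives
$$\langle u,\hat\Delta\rangle=\langle u,Q_0\rangle+\sum_{j=1}^KT_j,\qquad T_j=\binom Kj^{-1}\sum_{|S|=j}\big\langle u,Q_j((\bar\xi_b)_{b\in S})\big\rangle .$$

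*The variance.* Terms involving different sets of observations are orthogonal, by multilinearity. With $h_j=\langle u,Q_j(\xi_1,\dots,\xi_j)\rangle$, this gives
$$\mathbb ET_j^2=\frac{K^j}{(K)_j}\cdot\frac{j!\,\|h_j\|_{L_2}^2}{N^j}\le\frac{\sigma^2}N\,C^j\eta^{j-1}.\tag{10}$$
The inequality uses $K^j/(K)_j\le e^j$, (5) and (9).

Take $A=\sum_{j\ge2}T_j$ and sum the geometric series. What remains is $B$, which consists of $\langle u,Q_0-R_0\rangle$ and the average of $\langle u,(Q_1-R_1)(\xi_i)\rangle$. By (9), and (5) with $j=1$,
$$\|B\|_{L_2}\le r2^{-K-1}+C2^{-K}\sigma/\sqrt N\le r2^{-K}.\qquad∎$$

**Proof (of Theorem 3.4).** We use the following case of the multivariate de Jong theorem [21, Theorem 1.7]. Take finitely many completely degenerate symmetric U-statistics of distinct fixed orders in the same $N$ i.i.d. variables. The kernels and the law may depend on $N$. If each statistic has variance one and fourth moment tending to $3$, then jointly they converge to independent standard Gaussians.

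In this proof, constants may depend on $r$, $\sigma$ and the fourth moment bound.

*Reduction to complete U-statistics.* The bias is $o(N^{-1/2})$. By (10), $N\sum_{j>j_0}\mathbb ET_j^2$ tends to zero uniformly as $j_0\to\infty$. So it suffices to treat finitely many $j$.

For fixed $j$, we may replace $Q_j$ by $R_j$, by (5) and (9). We may then replace the average over distinct blocks by the average over all $j$-subsets of observations. Indeed, the latter is the symmetrization of the former, so their squared $L_2$ distance is the difference of their variances. This is $o(1/N)$, because $K^j/(K)_j$ and $N^j/(N)_j$ both tend to one.

Up to a factor converging to $\sqrt{j!}$, we have replaced $\sqrt NT_j$ by
$$U_j=\binom Nj^{-1/2}\sum_{|I|=j}h(\xi_I),\qquad h=N^{-(j-1)/2}\langle u,R_j(\xi_1,\dots,\xi_j)\rangle .$$
Since $p=O(N)$, (6) gives $\|h\otimes_kh\|_{L_2}^2=O(1/N)$ for $1\le k<j$.

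*Fourth moment of the kernel.* Put $d_S=\partial_S\Psi(\Phi+\sum_is_i\xi_i)|_{s=0}$, which depends only on $(\xi_i)_{i\in S}$. Differentiating the fixed point equation gives
$$Jd_S=\sum_{\substack{\pi\vdash S\\|\pi|\ge2}}D^{|\pi|}\Phi(\Delta^\star)[(d_E)_{E\in\pi}]+\sum_{i\in S}\ \sum_{\pi\vdash S\setminus\{i\}}D^{|\pi|}\xi_i(\Delta^\star)[(d_E)_{E\in\pi}],$$
where $\pi$ ranges over set partitions. We prove by induction on $|S|$ that
$$\sup_{|v|=1}\|\langle v,d_S\rangle\|_{L_4}\le C_{|S|}\,p^{(|S|-1)/2}.\tag{11}$$
By Minkowski's inequality over coordinates, (11) implies $\||d_S|\|_{L_4}\le C_{|S|}p^{|S|/2}$.

The vectors $d_E$ within one term are independent. For a term of the first sum, condition on all but one of them. Apply (11) to that one and the norm bound to the others. For a term of the second sum, condition on all of them. Cauchy's formula bounds $\langle v,D^l\xi_i(\Delta^\star)[v_1,\dots,v_l]\rangle$ in $L_4$ by $C_l\prod_b|v_b|$, and we then use the norm bounds.

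Both cases give the power $p^{(|S|-1)/2}$, which proves (11). Hence $\|h\|_{L_4}=O(1)$.

*Fourth moment of $U_j$.* Expand $\mathbb EU_j^4$ over four index sets. A term vanishes if some index occurs only once. The remaining terms fall into three classes.

- Some index occurs at least three times. There are $O(N^{2j-1})$ such terms, so they contribute $O(1/N)$.
- The sets form two identical, mutually disjoint pairs. These terms contribute $3\|h\|_{L_2}^4+o(1)$.
- Each index occurs twice, and two sets share $k$ indices for some $1\le k<j$. Then the other two sets also share $k$ indices. Integrating out these shared variables and applying Cauchy–Schwarz bounds the term by $\|h\otimes_kh\|_{L_2}^2$. The total contribution is $O(1/N)$.

Thus $\mathbb EU_j^4-3(\mathbb EU_j^2)^2\to0$. Every subsequence has a further subsequence along which all the variances converge. Discard the orders whose variance tends to zero, and apply the cited theorem to the others. ∎

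### 5.2 Proofs for Section 4

The procedure is equivariant under linear changes of coordinates, so we take $F=I$.

#### 5.2.1 Moments and the Pilot

**Lemma 5.2 (Moments).** Let $|\theta-\theta^\star|\le1/(2\alpha)$. For real unit vectors $v,v_1,\dots,v_k$,
$$\mathbb E_\theta|\langle v,W\rangle|^k\le2^{k+1}k!\,\alpha^{k-2}\qquad(k\ge2),\tag{12}$$
$$\big\|\langle v,D^k\mu_\theta(X)[v_1,\dots,v_k]\rangle\big\|_{L_q}\le C^k(k!)^2\alpha^{k+1-2/q}\qquad(k\ge1,\ q=1,2).\tag{13}$$

**Proof.** At $\theta^\star$, the $k$-th absolute moment is at most $k!\alpha^{k-2}$; for odd $k$ this follows by Cauchy–Schwarz.

By Jensen's inequality, the conditional likelihood ratio of $\theta$ to $\theta^\star$ is at most $e^{\langle\theta-\theta^\star,W\rangle}$. Expand this exponential and apply Hölder's inequality. The left side of (12) is then at most
$$\alpha^{k-2}\sum_{l\ge0}\frac{(k+l)!}{l!}2^{-l}=2^{k+1}k!\,\alpha^{k-2}.$$

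The derivative in (13) is a conditional joint cumulant of $k+1$ projections $w_0,\dots,w_k$ of $W$. The moment–cumulant formula and Hölder's inequality bound it by
$$2^{k+1}(k+1)!\prod_{i=0}^k\mathbb E_\theta\big[|w_i|^{k+1}\mid X\big]^{1/(k+1)} .$$
Now apply Hölder's and Jensen's inequalities in $X$, followed by (12) with exponent $q(k+1)$. ∎

Splitting into real and imaginary parts extends these bounds to complex vectors, at a cost $C^k$. The next proof uses truncation as in [22] and median-of-means as in [23].

**Lemma 5.3 (Pilot).** Suppose that $\epsilon\le c$ and $\nu:=\epsilon^2n_0/\alpha^2\ge Cp$. With probability at least $1-C/\nu$,
$$|\theta_0-\theta^\star|\le\epsilon/\alpha,\qquad\|\hat F-I\|\le C\epsilon.\tag{14}$$
In the agnostic setting of Theorem 4.6, the same holds with probability at least $1-C(1+C')p/\nu$.

**Proof.** *The MLE.* Put $\rho=\epsilon/\alpha$. The increase in empirical loss from $\theta^\star$ to $\theta^\star+d$ is
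$$-\langle d,\bar W\rangle+\frac1{n_0}\sum_i\Lambda_{X_i}(d),\qquad\Lambda_x(d)=\log\mathbb E_{\theta^\star}[e^{\langle d,W\rangle}\mid X=x].$$

Let $g(w)=\min\{w^2,25\epsilon^2\}$ and $g_d(x)=\mathbb E_{\theta^\star}[g(\langle d,W\rangle)\mid X=x]$. We have $e^w\ge1+w+g(w)/3$, and $\log(1+y)\ge3y/4$ on $[0,1/3]$. Hence $\Lambda_x(d)\ge g_d(x)/4$. For $|d|=\rho$,
$$\mathbb Eg_d\ge\rho^2-\frac{12\alpha^2\rho^4}{25\epsilon^2}\ge\frac{\rho^2}2 .$$

The function $g$ is $10\epsilon$-Lipschitz. Remove the conditional expectation by Jensen's inequality, and then use symmetrization and contraction. This gives
$$\mathbb E\sup_{|d|=\rho}\Big|\frac1{n_0}\sum_ig_d(X_i)-\mathbb Eg_d\Big|\le C\epsilon\rho\sqrt{p/n_0}\le\frac{\rho^2}8 .$$
The summands lie in $[0,25\alpha^2\rho^2]$ and have variance at most $12\alpha^2\rho^4$. By Talagrand's inequality, the supremum is at most $\rho^2/4$ except with probability $e^{-cn_0/\alpha^2}$.

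On this event, the average of $\Lambda_{X_i}(d)$ is at least $\rho^2/16$ on the whole sphere. If also $|\bar W|<\rho/16$, convexity shows that the MLE exists and lies inside the sphere.

Under the model, $\mathbb E|\bar W|^2=p/n_0=\rho^2p/\nu$. Since $\mathbb E|W|^4\le12\alpha^2p^2$,
$$\operatorname{Var}|\bar W|^2\le\frac{12\alpha^2p^2}{n_0^3}+\frac{2p}{n_0^2}\le\frac{3p}{n_0^2}.$$
Chebyshev's inequality gives $P(|\bar W|\ge\rho/16)\le Cp/\nu^2\le C/\nu$. In the agnostic case, Markov's inequality gives the bound $CC'p/\nu$.

*The preconditioner.* Condition on $\theta_0$, and let $F_0=\mathbb E\nabla^2\log Z_X(\theta_0)$. By (13) with $(k,q)=(2,1)$, we have $\|F_0-I\|\le C\epsilon$. By (13) with $(k,q)=(1,2)$, the variable $v^\top\nabla^2\log Z_X(\theta_0)v$ has variance at most $C\alpha^2|v|^4$.

Call a group bad for $v$ if its average differs from $v^\top F_0v$ by more than $\epsilon|v|^2$. By Chebyshev's inequality this has probability at most $1/8$.

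There are $b\ge c\nu$ groups. The set of bad groups is determined by the signs of $2b$ quadratics in $v$. By Warren's bound it takes at most $(Cb/p)^p$ values as $v$ varies. Since $b/p$ is large, the Vapnik–Chervonenkis inequality applies: except with probability $Ce^{-cb}$, at most a quarter of the groups are bad for every $v$.

On that event $q(v)=(1+O(\epsilon))|v|^2$ uniformly in $v$. The objective in Step 2 is then $O(\epsilon)$ at $I$, and hence also at $\hat F$. This gives (14). ∎

#### 5.2.2 Proofs for Section 4.1

**Proof (of Theorem 4.1).** Condition on (14). We have $W-V=\mathbb E_{\theta_0}[W\mid X]$. Jensen's inequality and (12) therefore give $\mathbb E|\langle v,V\rangle|^k\le C^kk!\alpha^{k-2}$ for unit $v$ and $k\ge2$. Expanding the exponential and using Hölder's inequality, we obtain
$$\mathbb E\Big[e^{4|\langle z,V\rangle|}\prod_{i=1}^k|\langle v_i,V\rangle|\Big]\le C\alpha^{k-2}\qquad(k=2,3,4)\tag{15}$$
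for complex unit $v_i$ and complex $|z|\le c/\alpha$.

Also, (13) gives $\|\langle v,W-V\rangle\|_{L_2}\le C\epsilon$. Put $H(z)=\mathbb E[VV^\top e^{-\langle z,V\rangle}]$. Then (15) with $k=3$ gives
$$\|H(z)-I\|\le C(\epsilon+\alpha|z|).$$

For the maps (2), $D\Phi(z)=I-\hat F^{-1}H(z)$, so $\|D\Phi(z)\|\le C(\epsilon+\alpha|z|)$. By Lemma 3.2, $\Phi$ fixes $\Delta^\star=\theta^\star-\theta_0$. Choose $r=c_1/\alpha$ with $c_1$ a small universal constant, and require $\epsilon$ to be small compared with $c_1$. On $\{|z|\le r\}$,
$$|\Phi(z)|\le\epsilon/\alpha+2Cr(\epsilon+c_1)\le r/16 .$$

By (15), condition 2 of Theorem 3.3 holds with $\sigma=C$, and the corresponding fourth moments are at most $C\alpha^2$. Condition 3 holds by assumption. The theorem therefore applies, and $r2^{-K}\le\alpha/n$.

Its linear term is the average of $\langle u,\psi_i\rangle$, where
$$\psi=H(\Delta^\star)^{-1}Ve^{-\langle\Delta^\star,V\rangle}.$$
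The preceding bounds and (15) with $k=4$ give $\|\langle u,\psi-W\rangle\|_{L_2}\le C\epsilon$.

Finally, $W-V$ is a function of $X$ and $\mathbb E[\psi\mid X]=0$. Hence $\mathbb E[\psi W^\top]=\mathbb E[\psi V^\top]=I$, so $\psi-W$ is centered and uncorrelated with $W$. Absorb the average of $\langle u,\psi_i-W_i\rangle$ into $A$. ∎

**Proof (of Corollary 4.2).** Here $\nu\ge\gamma^{-1/5}p$, $N/n\to1$ and $\alpha^2(p+K)/N\to0$. So the event of Theorem 4.1 has probability tending to one, and $\sqrt n(A+B)=o_P(1)$. Restoring the $o(n)$ omitted scores changes the normalized sum by $o_P(1)$. Lyapunov's condition holds because $\mathbb E|\langle u,W\rangle|^3\le6\alpha=o(\sqrt n)$. The last claim follows from (14). ∎

**Proof (of Theorem 4.3).** *Upper bound.* Split the data into halves. Run Steps 1 and 2 on one half, with $n_0=\lfloor n/4\rfloor$ and $\epsilon=C\sqrt\gamma$, and run Step 3 on the other. Exchange the halves and average the two estimates.

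Both pilots succeed with probability $1-O(1/p)\to1$. Set the terms $A_l,B_l$ of estimate $l$ to zero when its pilot fails. When both succeed, the error equals
$$S+\tfrac12(A_1+A_2)+\tfrac12(B_1+B_2),$$
where $S$ is an average of $n-O(K)$ of the variables $\langle u,W_i\rangle$.

Given its pilot half, $A_l$ is centered and uncorrelated with the scores of the other half. Hence $\mathbb E[SA_l]=0$. Moreover $n\mathbb EA_l^2\le C\gamma_0+o(1)$ and $n\mathbb EB_l^2\to0$. The displayed variable thus has second moment at most $(1+C\gamma_0+o(1))/n$. The failure event contributes $o(1)$ to the bounded loss.

*Lower bound.* Use the least squares example of Section 3.2 in its original coordinates, with $\pi=\alpha^{-2}$ and $u=\sqrt\pi\,e_1$. Let $\chi$ be the squared distance from the first column of the design matrix to the span of the other columns.

Given the number $n'$ of nonzero rows, $\chi$ is chi-squared with $(n'-p+1)_+$ degrees of freedom. So $\chi/(n\pi)\to(1-\gamma_0)_+$ in probability.

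Under the prior $N(0,TI)$, the posterior of $\theta_1^\star$ is Gaussian, and its variance increases to $1/\chi$ as $T\to\infty$. By Anderson's lemma,
$$\mathcal R_n(z)\ge\mathbb E\min\{n\pi Z^2/\chi,\ z\},$$
with $Z$ an independent standard Gaussian. Let $n\to\infty$, and then $z\to\infty$. ∎

#### 5.2.3 Proofs for Sections 4.2 and 4.3

**Proof (of Theorem 4.4).** The event (14) has probability tending to one. Condition on any sequence of pilots satisfying it. The $m$ estimates are then i.i.d. By Theorem 4.1, $N$ times their variance lies between $1-o(1)$ and $C$.

The proof of that theorem verifies the fourth moment assumption of Theorem 3.4. Also $4^K/N\to\infty$, because $\alpha$ is fixed. The standardized errors therefore converge to independent standard Gaussians. Their $t$-statistic converges to Student's law with $m-1$ degrees of freedom. The variance bound gives the length. ∎

**Proof (of Corollary 4.5).** Append to (2) the coordinate $\lambda g(\theta_0+z)$, with $\lambda=r/(16M)$. Regard the result as a map on $\mathbb C^{p+1}$ that ignores its last argument. It satisfies the conditions of Theorem 3.3 with $\sigma=C$, and the last coordinate of its fixed point is $\lambda\mathbb Eg(\theta^\star)$. That coordinate is estimated with mean squared error $C/N$. Divide by $\lambda$. ∎

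**Proof (of Theorem 4.6).** Put $L=\lceil\log_2n\rceil$, $\bar\alpha=\alpha L$ and $r=c_1/\bar\alpha$. Apply Lemma 5.3 with $\bar\alpha$. With probability tending to one, $\Delta^\star=\theta^\star-\theta_0$ has norm at most $\epsilon/\bar\alpha$, and $\|\hat F-I\|\le C\epsilon$. Condition on this event.

The estimator (1) uses only Taylor coefficients of degree less than $K$, and $K\le L$. So we may replace $\mu_{\theta_0+z}$ in (3) by its Taylor polynomial $\mu^{[L]}(z)$ of degree $L$, without changing the estimator.

Apply (13) with the original $\alpha$. With $q=2$, it bounds each unit projection of the $k$-th Taylor term in $L_2$ by $(C\bar\alpha|z|)^k$, for $1\le k\le L+1$. With $q=1$, it bounds the derivative of the mean of that term by $(C\bar\alpha|z|)^{k-1}$, for $2\le k\le L$. Consequently, for $|z|<2r$ and $|v|=1$,
$$\|\langle v,t-\mu^{[L]}(z)-W\rangle\|_{L_2}+\|D\Phi(z)\|\le C(\epsilon+\bar\alpha|z|).\tag{16}$$

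Since $\mathbb E_DW=0$, Taylor's formula on the real segment from $\theta_0$ to $\theta^\star$ gives
$$|\Phi(\Delta^\star)-\Delta^\star|\le C(C\epsilon)^{L+1}\le C/n .$$

As in the proof of Theorem 4.1, the conditions of Theorem 3.3 now hold for large $n$. Here $\sigma^2=C(1+C')$ and $\eta\to0$. Because $\|D\Phi\|\le1/2$, the fixed point $\Delta^\circ$ of $\Phi$ lies within $C/n$ of $\Delta^\star$.

By (16), $\langle u,J^{-1}\xi(\Delta^\circ)-W\rangle$ is centered and tends to zero in $L_2$. The terms $A$ and $B$ are $o(n^{-1/2})$ in $L_2$. Since $N/n\to1$, the stated expansion follows. ∎
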